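# Randomly Timed Outliers: A Tight Exponent for Outlier Oblivious Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust online convex optimization when the adversary chooses the values of the outliers but not their timing. Each round is corrupted independently with an unknown probability $\epsilon<1/2$, and the learner sees one loss value and one gradient per round. The clean losses are strongly convex with condition number $\kappa$, and their minimizers follow a path of length $V_T$ in an unbounded domain. Existing bounds on the clean dynamic regret grow linearly with the number of outliers. We replace this cost by a factor that does not grow with the horizon $T$: up to a polynomial in $\kappa$, regret of order $e^{O(\epsilon^2\kappa)}V_T\log T$ is attainable in every dimension. In high dimension, a factor $e^{\Omega(\epsilon^2\kappa)}$ is necessary. For i.i.d. clean losses the lower bound persists, up to a logarithm in the exponent. Our main tool is a dimension-free centerpoint theorem, proved by minimizing a redescending loss.

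## 1 Introduction

Outliers in a data stream often come from faults whose occurrence is accidental, although their effect is unpredictable. Worst-case guarantees treat both the occurrence and the effect as hostile. This paper determines what is gained when only the effect is.

**OCO with outliers.** In online convex optimization (OCO), a learner plays $\theta_t$ and then faces a convex loss $f_t$. Van Erven et al. (2021) allow $k$ rounds to be outliers and score the learner on the set $\mathcal S$ of remaining rounds. For strongly convex losses with minimizers $\theta_t^*$, Barik, Krishna and Tan (2024) study the clean dynamic regret
$$\mathfrak R^T_{\rm RD}:=\sum_{t\in\mathcal S}\big(f_t(\theta_t)-f_t(\theta_t^*)\big).$$
Their algorithm LEARN runs gradient descent on a redescending transform of $f_t$ and does not need to know $k$. Its bound is linear in $k$. This is unavoidable when the adversary places the outliers, even for a fixed one-dimensional quadratic (van Erven et al., 2021).

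**Random timing.** In the experiments of Barik et al., the corrupted rounds are drawn uniformly at random, and the regret hardly changes as $k$ grows to $T^{2/3}$. For static regret, random timing does not remove the linear cost, because the clean distribution cannot be identified from its contamination. The dynamic benchmark is different, since every clean gradient points roughly away from the current benchmark point. How roughly depends on the condition number $\kappa$.

| Result | Clean dynamic regret |
|---|---|
| Barik et al. (2024), with $k\approx\epsilon T$ | $O(\sqrt{V_TT}+V_T+\sqrt{T\log T}+\epsilon T)$ |
| Our upper bound | $\mathrm{poly}(\kappa)\,e^{O(\epsilon^2\kappa)}\,V_T\log T$ |
| Our lower bound | $\Omega(\min\{T,\ e^{\Omega(\epsilon^2\kappa)}V_T\})$ |
| Our lower bound, clean losses drawn in advance | $\Omega(\min\{T,\ e^{\Omega(\epsilon^2\kappa/\log\kappa)}V_T\})$ |

*Table 1: Bounds on $\mathbb R^d$ for minimizers of bounded norm. The lower bounds are shown for $d\ge\epsilon\kappa$.*

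### 1.1 Main contributions

We ask the following question.

> *What do outliers of arbitrary size cost a gradient-based learner when they arrive at random times and at an unknown rate?*

1. **A centerpoint theorem with conditioning.** A distribution on $\mathbb R^d$ may have no point of halfspace depth above $1/(d+1)$. For a distribution on the unit ball, we obtain depth about $1/q$, up to a margin $\gamma$, after reweighting by a factor of at most $e^{O(1/(q\gamma)^2)}$ (Lemma 3.1).

2. **Logarithmic regret with linearly many outliers.** One deterministic algorithm attains the upper bound in Table 1 without knowing $\epsilon$, $V_T$ or the size of the minimizers (Theorem 3.2). The bound does not depend on the size of the outliers.

3. **A matching exponent.** The exponent $\epsilon^2\kappa$ is optimal up to a constant factor in high dimension (Theorem 3.3). Consequently, a polynomial dependence on $\kappa$ is possible exactly up to outlier rates of order $\sqrt{\log\kappa/\kappa}$.

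4. **Hardness for i.i.d. losses.** The lower bound loses only a factor $\log\kappa$ in the exponent when the clean losses are i.i.d. and share a minimizer.

These results concern regret. Our algorithm is not computationally efficient, and we do not claim that its constants, its polynomial factor or its factor $\log T$ are optimal.

**Related works:** The model combines the benchmark of Barik et al. (2024) with the contamination of Huber (1964). The closest convergence results for corrupted gradients require the corrupted fraction to be small in terms of the conditioning (Gupta and Vaidya, 2020; Allouah et al., 2023; Haddock et al., 2026). We quantify the cost at every rate below $1/2$. Appendix A gives further comparisons and the sources of our techniques.

## 2 Preliminaries and notation

Let $\mathcal F(m,L)$ be the class of non-negative $m$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ all of whose subgradients satisfy
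$$\|\nabla f(\theta)\|\le L\|\theta-\theta^*\|,\qquad \theta^*=\arg\min f. \tag{1}$$
Put $\kappa:=L/m$. The class contains all non-negative $L$-smooth, $m$-strongly convex functions. Barik et al. allow an additional constant $G$ on the right of (1). Corollary 3.5 shows why we take $G=0$.

Round $t$ proceeds as follows.

1. The learner plays $\theta_t\in\mathbb R^d$.
2. The adversary chooses $f_t\in\mathcal F(m,L)$, with minimizer $\theta_t^*$.
3. With probability $1-\epsilon$, independently of everything so far, the round is clean and the learner sees $f_t(\theta_t)$ and a subgradient $\nabla f_t(\theta_t)$. Otherwise the learner sees a number and a vector chosen by the adversary.

This is the feedback that the LEARN update uses. Our lower bounds do not cover learners that inspect $f_t$ at further points.

We set $\theta_0^*:=0$, $V_T:=\sum_{t=1}^T\|\theta_t^*-\theta_{t-1}^*\|$ and $\mathfrak D:=\max_t\|\theta_t^*\|$. The learner knows $m$, $L$, $T$, a confidence level $\delta\in(0,1/2]$, and a constant $\eta\in(0,1/8]$ with $\epsilon\le\frac12-2\eta$. We write $\mathbb B(x,R)$ for a closed ball and $\Pi$ for the projection onto $\mathbb B(0,1)$.

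## 3 Robust online optimization with random outlier times

Our algorithm plays in *blocks*. A block at $y$ consists of playing $y$ for $n$ consecutive rounds. Its *answer* is the list $g_1,\dots,g_n$ of observed vectors, normalized to unit length, with zero vectors left as they are. Its *reading* $\hat\rho$ is the $\lceil n/2\rceil$-th smallest norm of the observed vectors, divided by $m$. We use
$$Q:=\big\lceil128\sqrt{\kappa/\eta}\,\big\rceil,\qquad n:=\big\lceil2Q^2\eta^{-2}\log(T/\delta)\big\rceil,\qquad \alpha_q:=\frac{1-3\eta}{2q}.$$

The subroutine $\mathrm{SEARCH}(x,R,q)$, defined in Appendix C, locates a fixed minimizer in $\mathbb B(x,R)$ when at most a fraction $\alpha_q$ of each block is corrupted. Since $\epsilon$ is unknown, the algorithm runs all values of $q$ side by side.

> **Algorithm 1: TRACK**
>
> **Initialize:** $(x,\rho)\gets(0,0)$. Repeat the following *frame*.
>
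> 1. **Monitor:** Play a block at $x$. If $\hat\rho>2\kappa\rho$, set $\rho\gets\hat\rho$ and begin a new phase.
> 2. **Search:** For $q=1,\dots,Q$:
>    - If no search with index $q$ is in progress, start $\mathrm{SEARCH}(x,2\kappa\rho,q)$.
>    - Play a block at its next query $y$ and give it the answer.
>    - If $\hat\rho<\rho/2$, set $(x,\rho)\gets(y,\hat\rho)$ and begin a new phase.
>
> Beginning a new *phase* discards all searches and returns to Step 1.

### 3.1 Centerpoints from a redescending loss

A search needs a query at which every possible gradient contradicts a noticeable share of the candidates. That share must exceed the outlier rate, or the contradictions could be blamed on outliers. The next lemma finds such a query for part of the candidates.

**Lemma 3.1.** *Let $\pi$ be a finitely supported distribution on $\mathbb B(0,1)\subset\mathbb R^d$, let $q\ge1$ be an integer, and let $\gamma,\eta\in(0,1)$. Define $K$ by*
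$$\log K=\min\Big\{\frac4{\eta q^2\gamma^2},\ \frac{4d}q\log\frac7{\gamma\sqrt\eta}\Big\}. \tag{2}$$
*There are a point $\theta\in\mathbb B(0,1)$ and a distribution $\pi'\le K\pi$ such that*
$$\pi'\{v:\langle g,\theta-v\rangle<\gamma\}\ge\frac{1-\eta}q\qquad\text{whenever }\|g\|\le1.$$

The point is obtained by minimizing the expected Welsch loss of a sum of about $q$ independent draws from $\pi$. Up to an affine change, this loss is the limit as $b\to\infty$ of the LEARN loss $-a\log(e^{-f/a}+b)$ of a quadratic $f$.

### 3.2 Clean dynamic regret analysis

#### 3.2.1 Upper bound

**Theorem 3.2.** *There is a constant $C$, depending only on $\eta$, such that against every adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathfrak R^T_{\rm RD}\le C L\kappa^{11}\exp\big(C\min\{\epsilon^2\kappa,\ \epsilon d\log(2\kappa)\}\big)\,\mathfrak DV_T\log\frac T\delta .$$

The proof uses randomness only to bound the number of outliers in each block. The theorem therefore also holds if the adversary knows the corrupted rounds in advance. It holds as well if they form a uniformly random set of size $k=\epsilon T$.

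#### 3.2.2 Lower bounds

**Theorem 3.3.** *There is a universal constant $c>0$ with the following property. Let $\epsilon\in(0,1/2]$, $D>0$ and $V\ge2D$, and put $\mathcal E:=\min\{\epsilon^2\kappa,\epsilon d\}$. Fix any learner, possibly randomized.*

*(a) Some adversary with $\mathfrak D\le D$ and $V_T\le V$ forces, with probability at least $1/7$,*
$$\mathfrak R^T_{\rm RD}\ge c\,m\min\{D^2T,\ DVe^{c\mathcal E}\}.$$

*(b) The same holds, with $\mathcal E/\log(4\kappa)$ in place of $\mathcal E$, for an adversary that draws all clean losses before the game. If $V=2D$, these losses share one minimizer and are i.i.d. given it.*

The exponents in Theorems 3.2 and 3.3(a) agree up to a constant factor when $d\ge\epsilon\kappa$. In every dimension they agree up to a factor $O(\log 2\kappa)$.

**Corollary 3.4.** *Let $\kappa\to\infty$, with $0<\epsilon=\epsilon(\kappa)\le1/4$ and $d\ge\epsilon\kappa$. A regret bound $\kappa^{O(1)}m\mathfrak DV_T\log(2T)$, valid for each $T$ with probability $0.9$, is attainable if and only if $\epsilon=O(\sqrt{\log\kappa/\kappa})$.*

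The next corollary rules out a dimension-free logarithmic bound when $G>0$.

**Corollary 3.5.** *Replace (1) by $\|\nabla f(\theta)\|\le G+m\|\theta-\theta^*\|$, and let $d\ge3\lceil16\log(12T)\rceil/\epsilon$. Even with a fixed minimizer, every learner can be forced to have regret $\Omega\big(G^2\epsilon^2T/(m\log(12T))\big)$ with probability at least $1/7$.*

**An overview of proof techniques.** A normalized clean gradient separates $\theta_t$ from $\theta_t^*$ with relative margin $\gamma\approx\kappa^{-1/2}$. The average of $q$ independent candidates has variance at most $1/q$. Pinning it down to scale $\gamma$ in every direction therefore costs $O(1/(q\gamma^2))$ in log-density. The $q$ candidates share this cost, so each pays $O(1/(q\gamma)^2)$. With $q\approx1/\epsilon$ this is $O(\epsilon^2\kappa)$.

A branching perceptron turns Lemma 3.1 into a list of candidates, and pairwise comparisons select among them. For the lower bounds, we hide a sparse vector so that the contaminated feedback has the same law for almost all choices of it.

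## 4 Conclusion and future work

With random timing, the cost of outliers is governed by $\epsilon^2\kappa$, and their number enters only through their rate. Three questions remain.

- Is the logarithm in Theorem 3.3(b) necessary?
- What is the exponent for i.i.d. *smooth* losses? Part (a) extends to quadratics (Remark E.3), but our proof of part (b) uses kinks.
- Can the regret of Theorem 3.2 be attained in time $\mathrm{poly}(d,\kappa,T)\,e^{O(\epsilon^2\kappa)}$?

## References

- K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk (2023). Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. *NeurIPS*.
- P. Auer, P. Long (1999). Structural results about on-line learning models with and without queries. *Machine Learning*.
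- A. Barik, A. Krishna, V. Y. F. Tan (2024). LEARN: an invex loss for outlier oblivious robust online optimization. arXiv:2408.06297.
- S. Ben-David, D. Pál, S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- M. Chen, C. Gao, Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*
- S. Chen, F. Koehler, A. Moitra, M. Yau (2022). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- A. El Alaoui, A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*.
- T. van Erven, S. Sachs, W. Koolen, W. Kotłowski (2021). Robust online convex optimization in the presence of outliers. *COLT*.
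- B. Goujaud, A. Taylor, A. Dieuleveut (2022). Optimal first-order methods for convex functions with a quadratic upper bound. Preprint.
- N. Gupta, N. Vaidya (2020). Resilience in collaborative optimization: redundant and independent cost functions. arXiv:2003.09675.
- J. Haddock, A. Ma, E. Rebrova (2026). Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- P. Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- A. Sankararaman, B. Narayanaswamy (2023). Online robust non-stationary estimation. *NeurIPS*.
- J. Zhang, A. Cutkosky (2025). Unconstrained robust online convex optimization. *ICML*.

## A Related Work

**Online learning with outliers.** Van Erven et al. (2021), Sankararaman and Narayanaswamy (2023), Barik et al. (2024) and Zhang and Cutkosky (2025) allow adversarial timing and pay at least linearly for the corruptions. Van Erven et al. also obtain sublinear regret when the outliers are the extreme quantile of i.i.d. gradients. Our outliers need not be extreme. Chen et al. (2022) use random timing in regression, but corrupt only the responses, so their adversary cannot choose an arbitrary gradient direction.

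**Corrupted gradients and conditioning.** Gupta and Vaidya (2020) recover the minimizer under a redundancy condition. They tolerate any faulty minority when entire functions are reported, while their gradient method needs further conditions. Allouah et al. (2023) prove a breakdown point $1/(2+B^2)$ under $(G,B)$-dissimilarity and verify this assumption with $B^2$ of the order of a condition number. Haddock et al. (2026) prove linear convergence to a shared minimizer when the outlier proportion is small relative to a ratio of curvature constants. These works concern fixed functions and need strong convexity only of averages. We assume it of each loss, and let the losses, their minimizers and the corruptions change in every round.

**Techniques.** Reducing a covariance by Gaussian reweighting is an idea from Eldan (2020) and El Alaoui and Montanari (2022). Their bounds hold on average and in relative entropy, whereas Lemma 3.1 needs a pointwise bound on one marginal. Obtaining depth from averages of tuples is in the spirit of Adiprasito et al. (2020). Splitting a mistake-bounded learner into weighted copies follows Auer and Long (1999) and Ben-David et al. (2009). Selection by pairwise comparisons is classical (Devroye and Lugosi, 2001). So is using contamination to equalize distributions (Huber, 1964; Chen et al., 2018).

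## B Proof of Lemma 3.1

Let $v_1,v_2,\dots$ be independent with law $\pi$. Put $X_j:=v_1+\dots+v_j$, $X_0:=0$ and $\tau:=\sqrt\eta\,q\gamma/2$. Define
$$\Phi_j(y):=\mathbb E\,e^{-\|y-X_j\|^2/(2\tau^2)},\qquad Z_j:=\max_y\Phi_j(y)\in(0,1].$$

**Step 1: $Z_q\ge K^{-q/2}$.** We have $\mathbb E\|X_q-\mathbb EX_q\|^2\le q$. Jensen's inequality at $y=\mathbb EX_q$ gives $Z_q\ge e^{-q/(2\tau^2)}$, which corresponds to the first term of (2).

For the second term, $X_q$ lies in $\mathbb B(\mathbb EX_q,\sqrt{2q})$ with probability at least $1/2$. This ball can be covered by at most $(1+2\sqrt{2q}/\tau)^d\le(7/(\gamma\sqrt\eta))^d$ balls of radius $\tau$. Taking $y$ to be the center of the most likely one gives
$$Z_q\ge\tfrac12e^{-1/2}(\gamma\sqrt\eta/7)^d\ge(\gamma\sqrt\eta/7)^{2d}.$$

**Step 2: choosing the number of summands.** There are at least $q/2$ integers $j\in(q/2,q]$. The product of $Z_{j-1}/Z_j$ over them is at most $1/Z_q\le K^{q/2}$. Hence one of them satisfies $Z_{j-1}/Z_j\le K$. Fix this $j$ and a maximizer $y$ of $\Phi_j$.

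**Step 3: reweighting.** Let $\tilde{\mathbb P}$ have density $e^{-\|y-X_j\|^2/(2\tau^2)}/Z_j$ with respect to $\pi^{\otimes j}$. Under $\tilde{\mathbb P}$, each $v_i$ has the law
$$\pi'(v)=\pi(v)\,\Phi_{j-1}(y-v)/Z_j\le K\pi(v).$$
The optimality conditions $\nabla\Phi_j(y)=0$ and $\nabla^2\Phi_j(y)\preceq0$ read
$$\tilde{\mathbb E}X_j=y,\qquad\tilde{\mathbb E}\,(X_j-y)(X_j-y)^\top\preceq\tau^2I.$$
In particular, $\theta:=y/j$ is the mean of $\pi'$ and lies in the unit ball.

Let $\|g\|\le1$. If $\langle g,\theta-v_i\rangle\ge\gamma$ for all $i\le j$, then $\langle g,y-X_j\rangle\ge j\gamma$. By Chebyshev's inequality, this has $\tilde{\mathbb P}$-probability at most $\tau^2/(j\gamma)^2\le\eta$. A union bound gives
$$j\,\pi'\{v:\langle g,\theta-v\rangle<\gamma\}\ge1-\eta.$$
Since $j\le q$, the lemma follows. ∎

## C Locating a Fixed Minimizer

In this appendix, the answer to a query is an arbitrary list $g_1,\dots,g_n$ of vectors of norm at most one. Fix $q$ and $\gamma:=1/(64\sqrt\kappa)$, and take $K$ from (2). Put
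$$\Lambda:=2q/\eta,\qquad N:=\lfloor\Lambda K\gamma^{-2}\log\Lambda\rfloor+1.$$

> **Algorithm 2: SWEEP$(x,R)$**
>
> **Initialize:** $\mu\gets$ a unit mass at the origin. Repeat $N$ times:
>
> 1. **Construct:** Obtain $\theta$ from Lemma 3.1, applied to the normalization of $\mu$.
> 2. **Query:** Ask $x+R\theta$ and receive $g_1,\dots,g_n$.
> 3. **Update:** Call an atom $v$ of $\mu$ *hit* if $\langle g_i,\theta-v\rangle<\gamma$ for at least $(1-2\eta)n/q$ indices $i$. Replace each hit atom by the $n$ atoms $\Pi(v-\gamma g_i)$, each of mass $\mu(v)/(2n)$.

**Lemma C.1.** *All queries of $\mathrm{SWEEP}(x,R)$ lie in $\mathbb B(x,R)$. If $R>0$, then for every $w\in\mathbb B(x,R)$ there is a query $y$ whose answer has more than $2\alpha_qn$ indices with $\langle g_i,y-w\rangle<2\gamma R$.*

*Proof.* By translation and scaling, assume $x=0$ and $R=1$. The first claim follows from Lemma 3.1.

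In each iteration, the fraction of indices with $\langle g_i,\theta-v\rangle<\gamma$ has mean at least $(1-\eta)/q$ under $v\sim\pi'$. This fraction is at most one, so the hit atoms have $\pi'$-measure at least $\eta/q$. They therefore carry at least a share $\eta/(qK)$ of the mass of $\mu$, and they lose half of their mass. After $N$ iterations, the total mass is at most
$$e^{-N/(\Lambda K)}<\Lambda^{-1/\gamma^2}.$$

Suppose the second claim fails for $w$. Recall that $2\alpha_q=(1-3\eta)/q$. For each hit atom $v$, at least $\eta n/q$ indices then satisfy both $\langle g_i,\theta-v\rangle<\gamma$ and $\langle g_i,\theta-w\rangle\ge2\gamma$. For these indices $\langle g_i,v-w\rangle>\gamma$, and hence
$$\|\Pi(v-\gamma g_i)-w\|^2\le\|v-w\|^2-\gamma^2.$$
The corresponding new atoms have total mass at least $\mu(v)/\Lambda$. It follows that
$$\sum_v\mu(v)\,\Lambda^{-\|v-w\|^2/\gamma^2}$$
never decreases. This sum starts at $\Lambda^{-1/\gamma^2}$ or more and never exceeds the total mass, a contradiction. ∎

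We say that $u$ *survives* a query $y$ if all but at most $\alpha_qn$ indices of its answer satisfy
$$\langle g_i,y-u\rangle\ge\frac{\|y-u\|}{2\sqrt\kappa}. \tag{3}$$

> **Algorithm 3: SEARCH$(x,R,q)$**
>
> Repeat the following stage $\lceil\log_2(8\kappa^2)\rceil$ times, and then query $x$.
>
> 1. **List:** Run $\mathrm{SWEEP}(x,R)$. Let $y_1,\dots,y_N$ be its queries.
> 2. **Compare:** For each pair with $\|y_i-y_j\|\ge3R/8$, run $\mathrm{SWEEP}\big(\frac{y_i+y_j}2,\frac R{16}\big)$.
> 3. **Update:** Replace $x$ by a point of $\mathbb B(x,R)$ that survives all queries of this stage, if there is one. Halve $R$.

**Lemma C.2.** *$\mathrm{SEARCH}(x,R,q)$ makes at most $M_q:=\lceil\log_2(8\kappa^2)\rceil(N+N^3)+1$ queries, all in $\mathbb B(x,2R)$. If $u\in\mathbb B(x,R)$ survives all of them, then the last query is within $R/(8\kappa^2)$ of $u$.*

*Proof.* The count is immediate. After $i$ stages, the center has moved by at most $2R(1-2^{-i})$. The queries of the next stage lie within $\frac{17}{16}2^{-i}R$ of that center, so all queries lie in $\mathbb B(x,2R)$.

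For the last claim, assume $R>0$. By induction, it suffices to show that any two points $u,u'\in\mathbb B(x,R)$ that survive a stage are within $R/2$ of each other.

By Lemma C.1 and survival, some $y_i$ has an answer vector $g$ satisfying both (3) and $\langle g,y_i-u\rangle<2\gamma R$. Hence $\|y_i-u\|<R/16$. Likewise $\|y_j-u'\|<R/16$ for some $j$.

Suppose $\|u-u'\|>R/2$. Then $\|y_i-y_j\|>3R/8$, so the ball $\mathbb B\big(\frac{y_i+y_j}2,\frac R{16}\big)$ is swept. This ball contains $w:=(u+u')/2$. Each of its points is at distance at least $R/16$ from both $u$ and $u'$.

At each query $y$ of this sweep, all but at most $2\alpha_qn$ answer vectors satisfy (3) for both $u$ and $u'$. Averaging the two inequalities gives $\langle g,y-w\rangle\ge2\gamma R$ for these vectors. This contradicts Lemma C.1. ∎

## D Proof of Theorem 3.2

Let $q:=\min\{Q,\lfloor(1-4\eta)/(2\epsilon)\rfloor\}\ge1$, with $q:=Q$ if $\epsilon=0$. Then $\alpha_q-\epsilon\ge\eta/(2Q)$. The blocks occupy fixed intervals of time. By Lemma F.2, with probability at least $1-\delta$, every complete block contains at most $\alpha_qn<n/2$ outliers. We work on this event.

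The median norm in a block then lies between two clean norms. By Lemma F.1, each complete block at $y$ contains rounds $t',t''$ with
$$\|y-\theta^*_{t'}\|\le\hat\rho\le\kappa\|y-\theta^*_{t''}\|. \tag{4}$$
In particular, each phase $(x,\rho)$ has an associated round $t_0$ with $\|x-\theta^*_{t_0}\|\le\rho$. This round lies in the last block of the previous phase, and $t_0=0$ for the first phase.

**Step 1: the radii of the phases.** Suppose the monitor ends a phase $(x,\rho)$. Then $\hat\rho>2\kappa\rho$, and (4) gives
$$\|\theta^*_{t''}-\theta^*_{t_0}\|\ge\hat\rho/\kappa-\rho\ge\hat\rho/(2\kappa).$$
Thus the new radius is at most $4\kappa\mathfrak D$. Each round belongs to at most two of the intervals $(t_0,t'']$, so the radii set by the monitor sum to at most $4\kappa V_T$. Every other change of phase at least halves the radius. Therefore
$$\rho\le4\kappa\mathfrak D\ \text{ in every phase},\qquad\sum_{\text{phases}}\rho\le8\kappa V_T. \tag{5}$$

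**Step 2: a long phase forces movement.** Cut each phase into *epochs*, with a cut after every frame in which the search with index $q$ finishes. An epoch has at most $H:=M_q(Q+1)n$ rounds. We claim that in any epoch other than the last of its phase, the minimizers travel at least $\Delta:=\rho/(16\kappa^{3/2})$.

Suppose not, so that $\rho>0$. The first monitor block of the epoch did not end the phase. By (4), some minimizer $u$ from that block lies in $\mathbb B(x,2\kappa\rho)$. All minimizers of the epoch are within $\Delta$ of $u$.

Every query $y$ of the search had a reading of at least $\rho/2$. By (4),
$$\|y-u\|\ge\frac\rho{2\kappa}-\Delta>\frac\rho{4\kappa}=4\sqrt\kappa\,\Delta. \tag{6}$$
By Lemma F.1, the normalized gradient $g$ of each clean round in the block at $y$ satisfies
$$\langle g,y-u\rangle\ge\frac{\|y-u\|-\Delta}{\sqrt\kappa}-\Delta\ge\frac{\|y-u\|}{2\sqrt\kappa}.$$
So $u$ survives every query. By Lemma C.2, the last query is within $\rho/(4\kappa)$ of $u$. This contradicts (6) and proves the claim.

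Let $\rho_t$ be the radius in force in round $t$. The claim and (5) give
$$\sum_{t=1}^T\rho_t\le H(16\kappa^{3/2}+8\kappa)V_T\le24\kappa^{3/2}HV_T. \tag{7}$$

**Step 3: summing the regret.** In round $t$, Lemma C.2 gives $\|\theta_t-x\|\le4\kappa\rho_t$. There is also a round $t'\in[t-(Q+2)n,t]$ with $\|x-\theta^*_{t'}\|\le2\kappa\rho_t$. To find it, apply (4) to the latest earlier monitor block of the phase, or take $t_0$ if there is none. Hence
$$\|\theta_t-\theta_t^*\|\le6\kappa\rho_t+\|\theta_t^*-\theta^*_{t'}\|.$$
By (5), each of these distances is at most $26\kappa^2\mathfrak D$. By (7), their sum is at most
$$144\kappa^{5/2}HV_T+(Q+2)nV_T\le146\kappa^{5/2}HV_T.$$
Lemma F.1 now yields
$$\mathfrak R^T_{\rm RD}\le\frac L2\sum_{t=1}^T\|\theta_t-\theta_t^*\|^2\le1900\,L\kappa^{9/2}H\,\mathfrak DV_T.$$

It remains to bound $H$, with constants depending only on $\eta$. We have $N=O(K\kappa^{3/2}\log2\kappa)$, and so $H=O\big(K^3\kappa^6\log^4(2\kappa)\log(T/\delta)\big)$. If $q=Q$, then (2) gives $K\le e$. Otherwise $1/q\le8\epsilon$, and (2) gives $\log K=O(\min\{\epsilon^2\kappa,\epsilon d\log2\kappa\})$. ∎

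## E Lower Bounds on the Clean Dynamic Regret

Replacing $f$ by $mD^2f(\cdot/D)$ reduces the problem to $m=D=1$.

### E.1 Hiding a minimizer

For a unit vector $u$, call $h:\mathbb R^d\to\mathbb R$ *admissible* if it is convex and 1-Lipschitz, $h(u)\le0$, and $h(\theta)\ge\|\theta\|-1$ everywhere. Its *signal* at $\theta$ is the pair $(h(\theta),\nabla h(\theta))$. Our functions $h$ are maxima of ordered lists of pieces, and $\nabla h(\theta)$ is a fixed subgradient of the first piece attaining the maximum.

**Lemma E.1.** *Let $h$ be admissible, let $\gamma\in(0,1]$, and put*
$$f(\theta):=\max\Big\{\tfrac12\|\theta-u\|^2,\ \tfrac12\|\theta\|^2-1+\tfrac4\gamma h(\theta)\Big\}.$$
*Then $f\in\mathcal F(1,51/\gamma^2)$, $f(u)=0$, and $\|\nabla f(\theta)\|\le5/\gamma+\|\theta-u\|$. If $h(\theta)\ge\gamma$, the second term is strictly larger, so the feedback at $\theta$ is determined by $\theta$ and the signal.*

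*Proof.* Both terms are 1-strongly convex. Put $z=\theta-u$. The second term minus the first equals
$$\tfrac4\gamma h(\theta)-\tfrac32+\langle\theta,u\rangle\le\tfrac5\gamma\|z\|-\tfrac12 .$$
So the second term attains the maximum only if $\|z\|\ge\gamma/10$. There its subgradients have norm at most
$$\|\theta\|+4/\gamma\le\|z\|+5/\gamma\le51\|z\|/\gamma^2.$$
If $h(\theta)\ge\gamma$, then $\langle\theta,u\rangle\ge-h(\theta)-1$ shows that the difference is at least $3h(\theta)/\gamma-5/2>0$. ∎

Fix an integer $s\ge1$ and an even $q\ge4$ with $sq\le d$. Split the first $sq$ coordinates into $s$ groups of size $q$. Let $A$ contain one independent uniform coordinate from each group, and put $u:=\mathbf 1_A/\sqrt s$.

A *scheme* assigns to each pair $(u,\theta)$ a random admissible function. Let $P_{u,\theta}$ be the law of its signal at $\theta$. The scheme is *$\gamma$-hiding* if, for every $\theta$, there are a distribution $\nu_\theta$ and a set of *good* vectors $u$, of probability at least $1-2e^{-s/16}$, such that for all good $u$,
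$$h(\theta)\ge\gamma\ \text{ almost surely},\qquad(1-\epsilon)P_{u,\theta}\le\nu_\theta. \tag{8}$$

**Lemma E.2.** *Suppose a $\gamma$-hiding scheme exists and $N_0:=\lfloor e^{s/16}/6\rfloor\ge1$. Then an adversary using the losses of Lemma E.1, with $\mathfrak D=1$ and $V_T\le V$, forces regret at least $T'/64$ with probability at least $1/7$, where $T':=\min\{T,\lfloor V/2\rfloor N_0\}$.*

*Proof.* The adversary plays $\lfloor V/2\rfloor$ segments of $N_0$ rounds, drawing a fresh $u$ for each, and then keeps the last $u$. In each round it draws $h$ from the scheme.

If $u$ is good for $\theta_t$, an outlier reports the feedback corresponding to a signal drawn from
$$\big(\nu_{\theta_t}-(1-\epsilon)P_{u,\theta_t}\big)/\epsilon .$$
This is a distribution by (8), and the contaminated signal then has law exactly $\nu_{\theta_t}$. If $u$ is not good, outliers report zeros.

Let $u'$ be an independent copy of $u$, with support $A'$. For fixed $\theta$, Lemma F.2 and $q\ge4$ give
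$$\mathbb P(\|\theta-u\|\le\tfrac12)^2\le\mathbb P(\|u-u'\|\le1)=\mathbb P(|A\cap A'|\ge s/2)\le e^{-s/8}.$$

Condition on the history before a segment. Consider a reference run in which every signal is drawn from $\nu_{\theta_t}$. Its actions are independent of $u$. The real run can be coupled to agree with it up to the first action for which $u$ is not good. By a union bound, all actions in the segment are farther than $1/2$ from $u$ with probability at least $1-3N_0e^{-s/16}\ge1/2$.

Let $Y$ count the clean rounds $t\le T'$ with $\|\theta_t-\theta_t^*\|>1/2$. The coin of round $t$ is independent of this event, so $\mathbb EY\ge T'/4$. Since $Y\le T'$, we get $\mathbb P(Y\ge T'/8)\ge1/7$. Each counted round costs at least $1/8$. ∎

### E.2 Proof of Theorem 3.3

Put $a:=1/(4q\sqrt s)$. Call $B\subseteq[sq]$ *large* if $|B|\ge sq/2$. For large $B$, define the 1-Lipschitz affine function
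$$\ell_B(\vartheta):=\frac1{\sqrt{sq}}\sum_{i\in B}(2a-\vartheta_i).$$
The count $|A\cap B|$ is a sum of independent indicators with mean $|B|/q\ge s/2$. We have $\ell_B(u)>0$ exactly when this count is below half its mean. By Lemma F.2,
$$\mathbb P(\ell_B(u)>0)\le e^{-s/16}. \tag{9}$$
Let $B(\theta):=\{i\le sq:\theta_i<a\}$. If this set is large, then
$$\ell_{B(\theta)}(\theta)\ge a\sqrt{sq}/2. \tag{10}$$

**The scheme for part (a).** Take $q:=2\lceil1/\epsilon\rceil\le3/\epsilon$ and $\gamma:=a$. If $u$ is not good for $\theta$, use $h=\|\cdot\|-1$. There are two cases.

- Suppose $B(\theta)$ is large. Call $u$ good if $\ell_{B(\theta)}(u)\le0$, and use $h=\max\{\|\cdot\|-1,\ell_{B(\theta)}\}$. The signal does not depend on $u$. Inequalities (9) and (10) give the hiding property.

- Otherwise $W:=[sq]\setminus B(\theta)$ is large. Call $u$ good if $|A\cap W|\le2|W|/q$, which fails with probability at most $e^{-s/6}$. Use $h(\vartheta)=\max\{\|\vartheta\|-1,\vartheta_i\}$ with $i$ uniform in $W\setminus A$. Then $h(\theta)\ge a$ and $|W\setminus A|\ge(1-\epsilon)|W|$. So (8) holds, with $\nu_\theta$ the law of the signal for $i$ uniform in $W$.

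The choice $s:=\lfloor\min\{\epsilon^2\kappa/7344,\ \epsilon d/3\}\rfloor$ ensures $51/\gamma^2\le\kappa$ and $sq\le d$.

**The scheme for part (b).** Now the law of $h$ may not depend on $\theta$. A few random coordinates usually do the work of the coordinate $i$ above. When they fail, we fall back on a family of weak pieces. This family is small enough for the outliers to imitate all of its members.

Take
$$r:=\lceil8\log(4\kappa)\rceil,\qquad q:=2\lceil r/\epsilon\rceil\le\frac{3r}\epsilon,\qquad s:=\Big\lfloor\min\Big\{\frac{\epsilon^2\kappa}{5\cdot10^6\,r},\ \frac{\epsilon d}{3r}\Big\}\Big\rfloor.$$
Put $\beta:=a\sqrt r/8$ and $\gamma:=\beta/3$. Again $51/\gamma^2\le\kappa$ and $sq\le d$.

Let $\mathcal P\subseteq\mathbb B(0,1)$ be the convex hull of all possible $u$, and split each group into two fixed halves. The function $h$ is the maximum of the following pieces, in this order:

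1. $b(\vartheta):=\mathrm{dist}(\vartheta,\mathcal P)$.
2. $\ell_B$, for all large $B$ with $\ell_B(u)\le0$, in a fixed order.
3. $p_I(\vartheta):=r^{-1/2}\sum_{i\in I}\max\{\vartheta_i,0\}$, for one uniformly random $r$-subset $I$ of $[sq]\setminus A$.
4. $w_J(\vartheta):=\beta\sqrt s\sum_{i\in J}\vartheta_i$, for all halves $J$ disjoint from $A$.

Each $w_J$ has Lipschitz constant $\beta\sqrt{sq/2}\le1/2$. The other pieces are convex and 1-Lipschitz, all pieces are non-positive at $u$, and $b\ge\|\cdot\|-1$. Thus $h$ is admissible. On $\mathcal P$, the two functions $w_J$ of a group are non-negative and sum to $\beta$.

Fix $\theta$, and let $\theta'$ be its projection onto $\mathcal P$. Let $B^*$ be the first maximizer of $\ell_B(\theta)$ among all large sets. In each group, mark one half with $w_J(\theta')\ge\beta/2$. Call $u$ good if $\ell_{B^*}(u)\le0$ and some marked half is disjoint from $A$. By (9), this fails with probability at most $e^{-s/16}+2^{-s}\le2e^{-s/16}$.

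For good $u$, the first condition in (8) holds because
$$h(\theta)\ge\max\{b(\theta),\ \beta/2-b(\theta)/2\}\ge\beta/3=\gamma.$$

For the second condition, let $\sigma_I$ be the signal of $\max\{b,\ell_{B^*},p_I\}$ at $\theta$, and let $\sigma'_J$ be the signal of $w_J$. Neither depends on $u$. Every half satisfies
$$w_J(\theta)\le\beta+b(\theta)/2\le\max\{2\beta,b(\theta)\}.$$
For good $u$, the signal of $h$ is therefore $\sigma_I$ whenever
$$\max\{\ell_{B^*}(\theta),p_I(\theta)\}\ge2\beta. \tag{11}$$
In all other cases it is $\sigma_I$ or one of the $2s$ signals $\sigma'_J$.

Now draw $I$ uniformly from all $r$-subsets of $[sq]$, and let $\nu^0$ be the law of $\sigma_I$. If $B(\theta)$ is large, then (11) always holds by (10). Otherwise, Lemma F.2 shows that with probability at least $1-e^{-r/8}$, at least $r/4$ indices of $I$ have $\theta_i\ge a$. In that case $p_I(\theta)\ge2\beta$, and (11) holds again.

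The set $I$ misses $A$ with probability at least $1-r/q\ge1-\epsilon/2$. Conditioning on this event gives
$$(1-\epsilon)P_{u,\theta}\le\frac{1-\epsilon}{1-\epsilon/2}\Big(\nu^0+e^{-r/8}\sum_J\delta_{\sigma'_J}\Big),$$
where the sum runs over all $2s$ halves. The right side does not depend on $u$. Since $2se^{-r/8}\le s/(2\kappa)\le\epsilon/2$, its total mass is at most one. Normalizing it gives $\nu_\theta$, so the scheme is $\gamma$-hiding.

Given $u$, this scheme draws i.i.d. functions without reference to the actions. They can therefore be drawn before the game.

**Conclusion.** In both parts, if $s\ge48$, then $N_0\ge e^{s/16}/12$, and Lemma E.2 proves the claim.

If $s<48$, the claimed exponent is bounded by a universal constant. In this case use $f=\frac12\|\cdot-u\|^2$, with $u$ uniform on $\{\pm e_1\}$ and segments of length $N_0=1$. The last paragraph of the proof of Lemma E.2 applies unchanged, and gives the claim after decreasing $c$. ∎

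**Remark E.3.** Part (a) also holds for quadratic losses. Let $v$ be the clean gradient above for a good $u$, and put $z=\theta-u\ne0$ and $w=v-z/2$. The proof of Lemma F.1 gives $\langle v,z\rangle\ge\max\{\|z\|^2,\|v\|^2/(2\kappa)\}$. Hence $\langle w,z\rangle\ge\langle v,z\rangle/2$ and $\|w\|\le\|v\|$.

The matrix $\frac12I+ww^\top/\langle w,z\rangle$ thus maps $z$ to $v$ and has condition number at most $9\kappa$. Use it as the Hessian of a quadratic centered at $u$. Add the non-negative constant that makes the value at $\theta$ equal to $\|v\|(\|\theta\|+1)$. The feedback is again determined by $\theta$ and the signal. When $u$ is not good, use $\frac12\|\cdot-u\|^2$. Only the constant $c$ changes.

### E.3 Proofs of the corollaries

For Corollary 3.4, sufficiency is Theorem 3.2. For necessity, apply Theorem 3.3(a) with $V=2D$ and $T=\lceil e^{c\epsilon^2\kappa}\rceil$. Since $\log(2T)=O(\kappa)$, the assumed bound forces $e^{c\epsilon^2\kappa}\le\kappa^{O(1)}$.

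For Corollary 3.5, use the scheme of part (a) with $s=\lceil16\log(12T)\rceil$ and one segment. Then $N_0\ge T$ and $\gamma\ge\epsilon/(12\sqrt s)$. Rescale with $D=G\gamma/(5m)$. By Lemma E.1, the losses satisfy the stated gradient bound. By Lemma E.2, the regret is at least $mD^2T/64$ with probability at least $1/7$. ∎

## F Useful Bounds

**Lemma F.1.** *Let $f\in\mathcal F(m,L)$, let $z=\theta-\theta^*$, and let $v$ be a subgradient at $\theta$. Then*
$$m\|z\|\le\|v\|\le L\|z\|,\qquad f(\theta)-f(\theta^*)\le\tfrac L2\|z\|^2,\qquad\langle v,z\rangle\ge\|v\|\|z\|/\sqrt\kappa.$$

*Proof.* Strong convexity gives $\langle v,z\rangle\ge m\|z\|^2$. Together with (1), this proves the first claim. Integrating (1) along a segment proves the second.

For the third, we follow Goujaud et al. (2022) and evaluate $f$ at $\theta^*+v/L$:
$$f(\theta^*)+\frac{\|v\|^2}{2L}\ge f(\theta^*+v/L)\ge f(\theta)-\langle v,z\rangle+\frac{\|v\|^2}L.$$
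Therefore $\langle v,z\rangle\ge\frac m2\|z\|^2+\frac1{2L}\|v\|^2\ge\|v\|\|z\|/\sqrt\kappa$. ∎

**Lemma F.2** (Chernoff bounds; Hoeffding, 1963). *Let $Y$ be a sum of $n$ independent indicators, with mean $\mu$. Then*
$$\mathbb P(Y\le\mu/2)\le e^{-\mu/8},\qquad\mathbb P(Y\ge2\mu)\le e^{-\mu/3}.$$
*For $x>0$, each of $\mathbb P(Y\ge\mu+nx)$ and $\mathbb P(Y\le\mu-nx)$ is at most $e^{-2nx^2}$. These last two bounds also hold when the indicators are sampled without replacement from a finite population.*
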